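# Secant steps along the primal central path in linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga and Cardia proved that a primal short step multiplies the penalty parameter by at least $1+\nu/\delta$ and raises the barrier function by a constant multiple of $\delta$, where $\delta\le\sqrt n$ is the proximity to the analytic center. We describe a primal-only algorithm, based on secant steps, for which these constants are replaced by a quantity that grows with the length of the nearly straight piece of the path around the current point.

If the feasible set is bounded and the starting point is nearly central, the algorithm reduces the optimality gap by a factor $\varepsilon$ with $O(T\ln n+\ln(1/\varepsilon))$ Newton systems. Here $T$ is the least number of segments needed to do the same while staying within a fixed scaled Euclidean distance of the primal central path. The constant depends only on this distance, and the bound extends to semidefinite and hyperbolic barriers. On a family of linear programs the algorithm solves $O(\ln n)$ systems, while the short step algorithm needs $\Omega(\sqrt n)$ iterations and any polygonal curve in a Euclidean primal-dual neighborhood of fixed radius below 1 has $\Omega(n^{1/4})$ segments.

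We also disprove the conjecture of Gonzaga and Cardia on their primal predictor-corrector algorithm. With a modified predictor, their algorithm and ours converge quadratically on linear programs, without nondegeneracy assumptions.

## 1 Introduction

The classical analysis of path following increases the penalty parameter $\alpha$ by a factor $1+\nu/\sqrt n$ per iteration. Gonzaga and Cardia [6, Lemmas 4.2 and 4.3] sharpened this for the primal short step algorithm. Outside a small neighborhood of the analytic center, and with $\delta(x)$ denoting the proximity to this center, they obtain
$$
\alpha^{k+1}\ge\alpha^k\Big(1+\frac{\nu}{\delta(x^k)}\Big),\qquad p(x(\alpha^{k+1}))-p(x(\alpha^k))\ge\nu'\,\delta(x^k), \tag{1}
$$
where $p$ is the barrier function and $\nu,\nu'$ are constants. This corresponds to an iteration count of the order of the length $\mathcal L$ of the path in the scaled norm, a quantity studied by Nesterov and Todd [11] and by Nesterov and Nemirovski [10].

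A long piece of the path should nevertheless be cheap if it is nearly straight. For primal-dual methods this is expressed by the curvature integral of Sonnevend, Stoer and Zhao [14]. A more direct measure is the least number $T$ of segments of a polygonal curve in a neighborhood of the path. It is a lower bound for every method that moves along segments in that neighborhood, and was used in this way by Allamigeon, Benchimol, Gaubert and Joswig [1].

Two algorithms are known to approach this lower bound in linear programming. Allamigeon, Dadush, Loho, Natura and Végh [2, Theorem 1.7] need $O(Tn^{1.5}\ln n)$ iterations, for curves in a wide neighborhood of the primal path. Dadush, Ma, Natura and Végh [4] show that the trust region method of Lan, Monteiro and Tsuchiya [8] is optimal within a constant factor among curves in a Euclidean *primal-dual* neighborhood. The second result does not apply to primal curves, which may have far fewer segments. For these, the best factor that we know in the literature is $n^{1.5}\ln n$.

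We reduce this factor to $\ln n$ for Euclidean neighborhoods of the primal path, at the price of an additive term $\ln(1/\varepsilon)$. The ingredients of the algorithm are classical. Extrapolation through earlier central points goes back to Fiacco and McCormick [5], secant predictors with step control are standard in continuation methods [3], and centering at constant cost is described by Renegar [13]. Our contribution is a rule for combining them, and its analysis. Unlike [2], we do not treat wide neighborhoods or exact termination. Our constants are large, and we do not know whether the factor $\ln n$ is necessary.

Gonzaga and Cardia also propose a primal predictor-corrector algorithm. They conjecture that its corrector drives the proximity to zero, so that convergence is superlinear. Other primal methods are known to be superlinear: affine scaling with special steplengths [17], and the polynomial method of Nesterov and Tunçel [12], which assumes a sharp optimal solution and tightens the neighborhood as it proceeds. We show that the conjecture is false, and that the predictor direction of [12] repairs the algorithm with a fixed neighborhood.

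The paper does the following, for bounded feasible sets and nearly central starting points:

- It replaces the constants in (1) by a quantity that grows along nearly straight pieces of the path (Theorem 4.2).
- It bounds the number of Newton systems by a multiple of $\min\{1+\mathcal L,\ T\ln n+\ln(1/\varepsilon)\}$. This is the main result (Theorem 4.3).
- It extends both results to conic barriers with negative curvature (Theorem 4.4).
- It separates the algorithm from short steps and from polygonal curves in Euclidean primal-dual neighborhoods (Theorem 5.1).
- It disproves the conjecture and obtains quadratic convergence for linear programs (Theorems 5.2 and 5.5).

We keep the notation of [6]. The vector of ones is $e$, and $X=\mathrm{diag}(x)$. Products, quotients and powers of vectors are taken by components, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal N(A)$ and $\mathcal R(A^T)$ for null space and range, and $P_A$ for the projection onto $\mathcal N(A)$. Solving a *Newton system* at $x$ means applying $P_{AX}$ to $Xc$ and $e$.

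## 2 Definitions and known properties

Consider the problem
$$
\text{minimize } c^Tx\quad\text{subject to}\quad x\in\mathcal X=\{x\in\mathbb R^n;\ Ax=b,\ x\ge0\},
$$
where $A$ has full row rank. We assume that $\mathcal X$ is bounded, that it has interior (that is, positive) points, and that the cost is not constant on it. In particular $n\ge2$. The optimal value is $v^*$, and the *gap* of $x$ is $g(x)=c^Tx-v^*$.

**Central points.** Let $p(x)=-\sum_i\ln x_i$. For $\alpha\ge0$ the central point $x(\alpha)$ minimizes $\alpha c^Tx+p(x)$ in $\mathcal X$, and $\theta=x(0)$ is the analytic center.

We shall mostly parametrize the path by cost. Let $z(v)$ minimize $p$ in the *slice* $\{x\in\mathcal X;\ c^Tx=v\}$. For $v^*<v\le c^T\theta$ we have $z(v)=x(\alpha(v))$, where $\alpha(v)\ge0$ increases as $v$ decreases. Thus
$$
\nabla p(z(v))^Tu=-\alpha(v)\,c^Tu\qquad\text{for } u\in\mathcal N(A). \tag{2}
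$$

**Scaled norms.** For $x>0$ let $\|u\|_x=\|u/x\|$, the norm defined by $\nabla^2p(x)$. The following facts are immediate.

**Lemma 2.1** *Let $x,y>0$, $u\in\mathbb R^n$ and $\lambda>0$.*

*i) $-\|u\|_x\,x\le u\le\|u\|_x\,x$.*

*ii) If $y\ge\lambda x$, then $\|u\|_y\le\|u\|_x/\lambda$.*

*iii) $-\nabla p(x)^Tx=\|x\|_x^2=n$, and $\|u\|_x\le-\nabla p(x)^Tu$ if $u\ge0$.*

The *length* of a curve $x(\cdot)$ is $\int\|x'(t)\|_{x(t)}\,dt$. We derive the next estimates from Lemma 2.1 alone, because this will be needed for other cones. The last one is known from [11].

**Lemma 2.2** *Let $x,y>0$, $d=\|y-x\|_x$ and $\Delta=(\nabla p(y)-\nabla p(x))^T(y-x)$.*

*i) $y\le(1+d)x$, and $\|u\|_x\le(1+d)\|u\|_y$ for all $u$.*

*ii) If $y\ge\lambda x$ with $\lambda>0$, then $\Delta\le d^2/\lambda$. If $y\le\lambda x$, then $\Delta\ge d^2/\lambda$. In particular, $\Delta\ge d^2/(1+d)$.*

*iii) A smooth curve from $x$ to $y$ has length at least $\ln(1+d)$.*

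*Proof.* Item (i) follows from Lemma 2.1(i) and (ii).

For (ii), let $u=y-x$, so that $\Delta=\int_0^1\|u\|_{x+tu}^2\,dt$. Compare $x+tu$ with $(1-t+t\lambda)x$, apply Lemma 2.1(ii), and use $\int_0^1(1-t+t\lambda)^{-2}dt=1/\lambda$.

For (iii), let $d(t)=\|x(t)-x\|_x$. By (i), $d'(t)\le\|x'(t)\|_x\le(1+d(t))\|x'(t)\|_{x(t)}$ almost everywhere. Divide by $1+d(t)$ and integrate. □

## 3 Proximity measures and straight pieces

**Proximity.** For an interior point $x$ and a real $\alpha$, the Newton step for $\alpha c^Tx+p(x)$ is $h(x,\alpha)=X\bar h(x,\alpha)$, where $\bar h(x,\alpha)=P_{AX}(e-\alpha Xc)$. Define
$$
\begin{aligned}
\delta(x,\alpha)&=\|\bar h(x,\alpha)\|=\max\{(\alpha c+\nabla p(x))^Tu;\ Au=0,\ \|u\|_x\le1\},\\
r(x)&=\|P_{AX}Xc\|=\max\{c^Tu;\ Au=0,\ \|u\|_x\le1\},\\
\delta_*(x)&=\min_{\alpha\in\mathbb R}\delta(x,\alpha)=\max\{\nabla p(x)^Tu;\ Au=0,\ c^Tu=0,\ \|u\|_x\le1\}.
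\end{aligned}
$$
The proximity to the analytic center is $\delta(x)=\delta(x,0)\le\sqrt n$. By (2), $\delta(x(\alpha))=\alpha\,r(x(\alpha))$. By Lemma 2.1(i), $r(x)\le g(x)$.

The next lemma is standard. We include its short proof.

**Lemma 3.1** *Let $f$ be the sum of $p$ and a linear function, and let $z$ minimize $f$ among the positive points of an affine set $\mathcal S$. Let $x\in\mathcal S$ be positive, and assume that $\nabla f(x)^Tu\le\lambda\|u\|_x$ for all $u$ parallel to $\mathcal S$, where $0\le\lambda<1$. Then*
$$
\max\{\|x-z\|_x,\|x-z\|_z\}\le\frac\lambda{1-\lambda},\qquad f(x)-f(z)\le\frac{\lambda^2}{1-\lambda}.
$$

*Proof.* Let $d=\|x-z\|_x$, $d'=\|x-z\|_z$ and $\Delta=(\nabla p(x)-\nabla p(z))^T(x-z)=\nabla f(x)^T(x-z)$. By Lemma 2.2(ii), $d^2/(1+d)\le\Delta\le\lambda d$. Hence $d\le\lambda/(1-\lambda)$ and $\Delta\le\lambda^2/(1-\lambda)$.

By convexity, $f(x)-f(z)\le\Delta$. Finally $d'^2/(1+d')\le\Delta\le\lambda^2/(1-\lambda)$, which gives $d'\le\lambda/(1-\lambda)$. □

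**Centering.** Fix $\eta=0.05$, and call $x$ *nearly central* if $\delta_*(x)\le\eta$. *Centering* from an interior point $y$ is the damped Newton method for $p$ in the slice of $y$: while $\delta_*(y)>\eta$, replace $y$ by $y+h/(1+\delta_*(y))$, where $h$ is the Newton direction in the slice.

Each step solves one Newton system and preserves the cost. It also stays interior and decreases $p$ by at least $\omega=\eta-\ln(1+\eta)$; see [9, Section 5.1]. So centering ends after at most
$$
\big(p(y)-p(z(c^Ty))\big)/\omega \tag{3}
$$
steps.

**Straight intervals.** Fix any radius $\rho>0$. The neighborhood $\mathcal V(\rho)$ consists of the interior points $x$ such that
$$
\max\{\|x-z\|_x,\|x-z\|_z\}\le\rho,\qquad z=z(c^Tx).
$$
By Lemma 3.1, if $\delta(x,\alpha)\le\beta<1$ for some $\alpha$, then $x\in\mathcal V(\beta/(1-\beta))$. In particular, nearly central points belong to $\mathcal V(1)$.

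A closed interval $I$ of cost values is *straight* if there is an affine map $\ell:I\to\mathcal V(\rho)$ with $c^T\ell(v)=v$. Given an initial cost $v_0=v^*+g_0$ and $\varepsilon\in(0,1)$, let
$$
T=\text{the least number of straight intervals that cover }[v^*+\varepsilon g_0,\ v_0].
$$
This number is finite by compactness. The costs along a segment in $\mathcal V(\rho)$ form a straight interval. Therefore *every polygonal curve in $\mathcal V(\rho)$ that brings the gap from $g_0$ to $\varepsilon g_0$ has at least $T$ segments*, however it is computed.

The following constants depend only on $\rho$:
$$
M=2(1+\rho),\qquad\sigma=\frac1{4M^2}\le\frac1{16},\qquad J=\lceil2M^6/\omega\rceil.
$$

We now study two kinds of steps. The first is a short step, which is always available.

**Lemma 3.2** *Let $x$ be nearly central, with cost $v\le c^T\theta$, and let $z=z(v)$. Then*
$$
r(x)\ge0.95\,r(z),\qquad g(x)\le2n\,r(z),\qquad\alpha(v)\,g(x)\le n.
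$$
*If $u$ attains the maximum that defines $r(x)$, then $\hat x=x-u/4$ is interior, has cost $v-r(x)/4$, and satisfies $\delta_*(\hat x)\le1/2$.*

*Proof.* Lemmas 3.1 and 2.2(i) give $\|\cdot\|_x\le\|\cdot\|_z/(1-\eta)$, which proves the first inequality.

Let $x^*$ be optimal. By Lemma 2.1(iii) and (2),
$$
0\le\|x^*\|_z\le-\nabla p(z)^Tx^*=n-\alpha(v)g(x).
$$
This proves the third inequality. It also gives $\|z-x^*\|_z\le\sqrt n+n\le2n$, and so $g(x)=c^T(z-x^*)\le2n\,r(z)$.

For $t\in[0,1]$ we have $(1-t/4)x\le x-tu/4\le(1+t/4)x$. Let $w$ be parallel to the slices. Integrating the Hessian along the step,
$$
\nabla p(\hat x)^Tw\le\Big(\eta+\int_0^1\frac{dt}{4(1-t/4)^2}\Big)\|w\|_x\le\frac54\Big(\eta+\frac13\Big)\|w\|_{\hat x}\le\frac12\|w\|_{\hat x}.\qquad\square
$$

The second is a secant step through two nearly central points. In a straight interval it is accurate even when it is very long in the scaled norm.

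**Lemma 3.3** *Let $I$ be a straight interval with lower endpoint $\underline v$. Let $x,x'$ be nearly central, with costs $v<v'$ in $I$, and let*
$$
0<\tau\le\sigma\min\{v'-v,\ v-\underline v\},\qquad y=x+\frac{\tau}{v'-v}(x-x').
$$
*Then $y$ is an interior point with cost $v-\tau$, and centering from $y$ ends in at most $J$ steps. Moreover, $z(v-\tau)\le M^2z(v)$.*

*Proof.* Put $t=\tau/(v'-v)\le\sigma$. Let $\ell,\ell',\ell^+$ be the values of the affine map of $I$ at $v$, $v'$ and $v-\tau$, and let $z=z(v)$, $z^+=z(v-\tau)$.

We first compare $x$ with $\ell$. Since $x\in\mathcal V(1)$ and $\ell\in\mathcal V(\rho)$, Lemma 2.2(i) gives
$$
\ell/M\le x\le M\ell,\qquad\|x-\ell\|_\ell\le(1+\rho)\|x-z\|_z+\|z-\ell\|_\ell\le M. \tag{4}
$$
The same relations hold for $x'$ and $\ell'$.

Next we compare points of the segment. The point $\ell^+$ is a convex combination of $\ell$ and $\ell(\underline v)$, with weight at most $\sigma$ on the latter. Also $\ell^+=(1+t)\ell-t\ell'$. Hence
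$$
(1-\sigma)\ell\le\ell^+\le(1+\sigma)\ell,\qquad t\ell'=(1+t)\ell-\ell^+\le2\sigma\ell. \tag{5}
$$
It follows that $z^+\le(1+\rho)\ell^+\le(1+\rho)(1+\sigma)\ell\le M^2z$, which is the last assertion.

From (4) and (5),
$$
y\ge x-tx'\ge\Big(\frac1M-2\sigma M\Big)\ell=\frac{\ell}{2M}\ge\frac{z^+}{(1+\sigma)M^2}. \tag{6}
$$
So $y$ is interior.

The second relation in (5) and Lemma 2.1(ii) give $t\|\cdot\|_\ell\le2\sigma\|\cdot\|_{\ell'}$. As $y-\ell^+=(1+t)(x-\ell)-t(x'-\ell')$, we get $\|y-\ell^+\|_\ell\le(1+3\sigma)M$. Changing the norm from $\ell$ to $\ell^+$ and then to $z^+$,
$$
\|y-z^+\|_{z^+}\le(1+\rho)\frac{1+3\sigma}{1-\sigma}M+\rho\le\frac{19}{30}M^2+\frac M2\le M^2.
$$

The points $y$ and $z^+$ lie in the same slice. By convexity, (6) and Lemma 2.2(ii),
$$
p(y)-p(z^+)\le(\nabla p(y)-\nabla p(z^+))^T(y-z^+)\le(1+\sigma)M^6\le2M^6.
$$
The bound (3) now gives at most $J$ centering steps. □

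## 4 The secant path following algorithm

The algorithm does not know the straight intervals. It tries to double its previous decrease in cost, and halves the trial value after each failure. Each secant is drawn through the most recent iterate that is far enough behind. We write $v_k=c^Tx^k$, $g_k=g(x^k)$ and $\tau_k=v_k-v_{k+1}$.

**Algorithm 4.1** *Secant path following. Given $\rho>0$ and a nearly central point $x^0$ with $v_0\le c^T\theta$.*

Set $k:=0$ and $\tau_{-1}:=0$.

REPEAT

1. Using the Newton system at $x^k$, choose an interior *safe point* $\hat x$ with $\delta_*(\hat x)\le1/2$ and $\hat\tau:=v_k-c^T\hat x\ge r(x^k)/4$. The short step of Lemma 3.2 is one choice.
2. For $\tau=2\tau_{k-1},\ \tau_{k-1},\ \tau_{k-1}/2,\dots$, while $\tau>\hat\tau$ and no trial has succeeded, make the following *trial*. Let $j$ be the largest index with $\sigma(v_j-v_k)\ge\tau$, and set
$$
y=x^k+\frac{\tau}{v_j-v_k}(x^k-x^j).
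$$
The trial succeeds if $j$ exists, $y$ is interior, and centering from $y$ ends within $J$ steps. Centering is abandoned after $J$ steps.
3. Let $x^{k+1}$ be the result of the successful trial. If there is none, obtain $x^{k+1}$ by centering from $\hat x$.
4. Set $k:=k+1$.

By Lemma 3.1 and (3), centering from $\hat x$ also takes at most $J$ steps. Every iterate is nearly central, but the points $y$ need not belong to $\mathcal V(\rho)$.

Put $z^k=z(v_k)$, $\alpha^k=\alpha(v_k)$, $r_k=r(z^k)$ and $\delta_k=\delta(z^k)=\alpha^kr_k$. Since $\tau_k\ge\hat\tau$, Lemma 3.2 gives
$$
\frac{g_k}{9n}\le0.23\,r_k\le\tau_k<g_k. \tag{7}
$$

**The size of the steps.** The following theorem is our version of (1).

**Theorem 4.2** *Let $f\le k$, and let $I$ be a straight interval, with lower endpoint $\underline v$, that contains $v_f$ and $v_k$. Define*
$$
D_k=\min\{v_f-v_k,\ v_k-\underline v\},\qquad\nu_k=\max\{0.18,\ \sigma^2D_k/r_k\}.
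$$
*Then $\tau_k\ge\sigma D_k/2$. If $\alpha^k>0$, then*
$$
\alpha^{k+1}\ge\alpha^k\Big(1+\frac{\nu_k}{\delta_k}\Big),\qquad p(z^{k+1})-p(z^k)\ge\nu_k\delta_k.
$$

*Proof.* We prove $\tau_k\ge\sigma D_k/2$ by induction on $k\ge f$. It is trivial if $D_k=0$, and in particular for $k=f$. Otherwise $D_k\le D_{k-1}+\tau_{k-1}$, and the induction hypothesis gives $\sigma D_k/2\le2\tau_{k-1}$. Hence the sequence $2\tau_{k-1},\tau_{k-1},\dots$ contains a value $\tau\in[\sigma D_k/2,\ \sigma D_k]$.

Suppose that $\tau_k<\tau$. Then this value was tried and failed. But the index $f$ satisfies $\sigma(v_f-v_k)\ge\tau$. So $j$ exists, $f\le j<k$ and $v_j\in I$. By Lemma 3.3 the trial succeeds, a contradiction. This completes the induction.

Together with (7), we have $\tau_k\ge\nu_kr_k$. By convexity and (2),
$$
p(z^{k+1})-p(z^k)\ge\nabla p(z^k)^T(z^{k+1}-z^k)=\alpha^k\tau_k\ge\nu_k\delta_k.
$$

Now let $0<\tau\le\tau_k$, $z'=z(v_k-\tau)$ and $d=\|z'-z^k\|_{z^k}\ge\tau/r_k$. If $z'\le\lambda z^k$, then (2) and Lemma 2.2(ii) give
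$$
(\alpha^{k+1}-\alpha^k)\tau\ge(\alpha(v_k-\tau)-\alpha^k)\tau=(\nabla p(z')-\nabla p(z^k))^T(z'-z^k)\ge d^2/\lambda.
$$
With $\tau=0.23\,r_k$ and $\lambda=1+d$ we obtain $\alpha^{k+1}-\alpha^k\ge0.18/r_k$. If $D_k>0$, take $\tau=\sigma D_k/2$. Lemma 3.3 allows $\lambda=M^2$, and we obtain $\alpha^{k+1}-\alpha^k\ge2\sigma^2D_k/r_k^2$. Since $1/r_k=\alpha^k/\delta_k$, the result follows. □

Taking $f=k$ shows that estimates of the form (1) hold at every iteration with $\alpha^k>0$. The ratio $D_k/r_k$ is the distance from $v_k$ to the nearer end of $[\underline v,v_f]$, measured in short steps. In the example of Section 5 it is of order $\sqrt n$.

**The number of Newton systems.** Let $\mathcal L$ be the length of the central path between the gaps $g_0$ and $\varepsilon g_0$. Differentiating (2) gives $\|x'(\alpha)\|_{x(\alpha)}=r(x(\alpha))$. Thus
$$
\mathcal L=\int r(x(\alpha))\,d\alpha=\int\delta(x(\alpha))\,\frac{d\alpha}\alpha\le1+\sqrt n\,\ln\frac n\varepsilon.
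$$
For the inequality, use $r\le g_0$ where $\alpha\le1/g_0$, and $\delta\le\sqrt n$ where $1/g_0\le\alpha\le n/(\varepsilon g_0)$. By Lemma 3.2, no larger values of $\alpha$ occur.

**Theorem 4.3** *For every $\varepsilon\in(0,1)$, Algorithm 4.1 reaches a point with gap at most $\varepsilon g_0$ after at most*
$$
C_\rho\,\min\Big\{1+\mathcal L,\ \ T\ln n+\ln\frac1\varepsilon\Big\}
$$
*trials and Newton systems. The constant $C_\rho=O((1+\rho)^9)$ depends neither on the problem nor on the choice of safe points.*

*Proof.* Let $K$ be the first index with $g_K\le\varepsilon g_0$, and let $N_k$ be the number of trials in iteration $k$. This iteration solves $O(J(1+N_k))$ Newton systems, and $J=O(M^6)$. So it suffices to bound $\sum_{k<K}(1+N_k)$.

All trial values lie between $\tau_k$ and $2\tau_{k-1}$. Hence $N_0=0$ and, for $k\ge1$,
$$
N_k\le2+\max\{0,\ \log_2(\tau_{k-1}/\tau_k)\}. \tag{8}
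$$

*The bound by the length.* For $1\le k<K$ let $\mathcal L_k$ be the length of the path from $z^{k-1}$ to $z^k$. For $i\in\{k-1,k\}$ we have $\|z^k-z^{k-1}\|_{z^i}\ge\tau_{k-1}/r_i$. By Lemma 2.2(iii) and (7),
$$
\mathcal L_k\ge\ln1.23,\qquad\mathcal L_k\ge\ln(1+0.23\,\tau_{k-1}/\tau_k).
$$
By (8), $1+N_k=O(\mathcal L_k)$. As $\sum\mathcal L_k\le\mathcal L$, the total is $O(1+\mathcal L)$.

*The bound by the segments.* Take a cover by $T$ straight intervals. Split the indices $0,\dots,K-1$ into consecutive groups as follows. Choose an interval containing the cost of the first index not yet used, and group all unused indices whose costs lie in it. No interval is chosen twice, so there are at most $T$ groups.

Consider a group $f,\dots,l$. The interval $[v_l,v_f]$ is straight. Put $E_k=v_f-v_k$ and $R_k=v_k-v_l$. By Theorem 4.2,
$$
\tau_k\ge\frac\sigma2\min\{E_k,R_k\}\qquad\text{for } f<k<l. \tag{9}
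$$

Assume that $l\ge f+2$. For $f<k<l-1$, (9) shows that either $E_{k+1}\ge(1+\sigma/2)E_k$ or $R_{k+1}\le(1-\sigma/2)R_k$. In both cases the ratio $E_k/R_k$ is multiplied by at least $1+\sigma/2$. By (7),
$$
\frac{E_{f+1}}{R_{f+1}}\ge\frac{\tau_f}{g_f}\ge\frac1{9n},\qquad\frac{E_{l-1}}{R_{l-1}}\le\frac{g_f}{\tau_{l-1}}\le9n\frac{g_f}{g_l}.
$$
Therefore
$$
l-f\le2+\frac{\ln(81n^2g_f/g_l)}{\ln(1+\sigma/2)}, \tag{10}
$$
and this also holds trivially when $l<f+2$.

It remains to count the trials. For $f<k<l$ we have $\tau_{k-1}\le E_k$ and $\tau_{k-1}\le R_{k-1}$. So (9) gives
$$
\frac{\tau_{k-1}}{\tau_k}\le\frac2\sigma\,\frac{R_{k-1}}{R_k}.
$$
The factors $R_{k-1}/R_k$ exceed 1, and their product is $R_f/R_{l-1}\le9ng_f/g_l$. For $k\in\{f,l\}$ with $k\ge1$, (7) gives $\tau_{k-1}/\tau_k\le9ng_{k-1}/g_k$. Set $g_{-1}=g_0$. From (8) and (10),
$$
\sum_{k=f}^l(1+N_k)=O\Big(\frac1\sigma\ln\frac1\sigma\Big)\Big(\ln n+\ln\frac{g_{f-1}}{g_l}\Big).
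$$

Summed over the groups, the last logarithms add up to $\ln(g_0/g_{K-1})<\ln(1/\varepsilon)$. Since $\sigma^{-1}\ln\sigma^{-1}=O(M^3)$, the theorem follows. □

**Results for other cones.** The analysis has not used the dual problem or the separability of $p$. Let $\mathcal K$ be a closed convex pointed cone with interior points. Let $p$ be a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $n\ge2$, and assume that
$$
\nabla^2p(x+u)\preceq\nabla^2p(x)\qquad\text{for } x\in\operatorname{int}\mathcal K,\ u\in\mathcal K. \tag{11}
$$
These are the barriers with negative curvature of [12]. They include $-\ln\det$ on the semidefinite cone and the logarithmic barriers of hyperbolicity cones [7, 12].

Read $x\ge y$ as $x-y\in\mathcal K$, and "positive" as "in the interior of $\mathcal K$". Let $\|\cdot\|_x$ be the norm defined by $\nabla^2p(x)$, and define $\delta$, $r$ and $\delta_*$ by the maxima in Section 3.

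**Theorem 4.4** *Assume (11). If $\{x\in\mathcal K;\ Ax=b\}$ is bounded, meets the interior of $\mathcal K$, and has nonconstant cost, then Theorems 4.2 and 4.3 hold with the same constants.*

*Proof.* Besides convexity and the optimality conditions, their proofs use only Lemma 2.1 and the decrease of damped Newton steps. The latter holds for all self-concordant functions [9].

Lemma 2.1(i) says that the unit ball of $\|\cdot\|_x$ around $x$ lies in $\mathcal K$. This and Lemma 2.1(iii) hold for all logarithmically homogeneous self-concordant barriers [12, Section 1]. For Lemma 2.1(ii), if $y\ge\lambda x$, then (11) and homogeneity give $\nabla^2p(y)\preceq\nabla^2p(\lambda x)=\lambda^{-2}\nabla^2p(x)$. □

## 5 Comparison with primal-dual and predictor-corrector steps

We return to linear programming. For $\alpha>0$ and $s\in c+\mathcal R(A^T)$, the primal-dual proximity is $\delta(x,s,\alpha)=\|\alpha xs-e\|$. Note that
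$$
\bar h(x,\alpha)=P_{AX}(e-\alpha xs),\qquad\text{and so}\qquad\delta(x,\alpha)\le\delta(x,s,\alpha). \tag{12}
$$
Let $\bar h=\bar h(x,\alpha)$ satisfy $\|\bar h\|<1$. Then $s=x^{-1}(e-\bar h)/\alpha$ is a positive dual slack [6, Theorem 3.2]. Using this slack for weak duality, and in (12) at the point $x'=x+h(x,\alpha)$, we obtain
$$
g(x)\le x^Ts\le2n/\alpha,\qquad\bar h(x',\alpha)=P_{AX'}\bar h^2,\qquad\delta(x',\alpha)\le\delta(x,\alpha)^2. \tag{13}
$$

**Primal-dual curves.** By (12), a polygonal curve of pairs with $\delta(x,s,\alpha)\le\beta<1$ projects to a polygonal curve in $\mathcal V(\beta/(1-\beta))$. So Theorem 4.3 compares our algorithm with all such curves. The converse comparison fails by a large factor.

Let $n=2m$, and minimize $x_1+\dots+x_m$ subject to $x_i+x_{m+i}=1$ for $i=1,\dots,m$, and $x\ge0$. Denote by $t$ the mean of $x_1,\dots,x_m$, so that the gap is $mt$.

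**Theorem 5.1** *Fix $\rho>0$ and $\beta\in(0,1)$. In this problem, start from the central point with $t=1/4$ and take $\varepsilon=1/2$.*

*i) Algorithm 4.1 solves $O(\ln n)$ Newton systems.*

*ii) The short step algorithm of [6] needs at least $\sqrt m/8$ iterations.*

*iii) Consider a polygonal curve of feasible pairs $(x,s)$ that goes from $t=1/4$ to $t=1/8$. If each of its points satisfies $\delta(x,s,\alpha)\le\beta$ for some $\alpha>0$, then it has $\Omega(n^{1/4})$ segments.*

*Proof.* i) By symmetry the central points are $(te,(1-t)e)$. Hence $T=1$.

ii) A short step has $\|h\|\le\|h\|_x<1$, because $x\le e$. So it changes $t$ by less than $1/\sqrt m$.

iii) Dual slacks satisfy $s_i=1+s_{m+i}$. Let $\zeta$ be the mean of $s_{m+1},\dots,s_n$. On the central path $t(1+\zeta)=(1-t)\zeta$, that is, $\zeta=\psi(t):=t/(1-2t)$.

Let $\delta(x,s,\alpha)\le\beta$ and $\rho'=\beta/(1-\beta)$. Apply Lemma 3.1 to $\alpha s^T(\cdot)+p$ on the primal affine set, and to $\alpha x^T(\cdot)+p$ on the dual one. It shows that $x$ and $s$ are within scaled distance $\rho'$ of the central pair with parameter $\alpha$. Hence $t$ and $\zeta$ have relative errors at most $\rho'/\sqrt m$ with respect to their central values.

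If $t\in[1/8,1/4]$ and $m$ is large, the central value of $t$ is at most $1/3$. On $[0,1/3]$ we have $\psi\le1$, $\psi'\le9$ and $\psi''\ge4$. Therefore $|\zeta-\psi(t)|\le4\rho'/\sqrt m$.

Suppose that along one segment $t$ covers a subinterval of $[1/8,1/4]$ of length $\lambda$. On this segment $\zeta$ is an affine function of $t$. The second difference of $\psi$ at the ends and the midpoint of the subinterval is then at most $16\rho'/\sqrt m$. It is also at least $\lambda^2$. So $\lambda\le4\sqrt{\rho'}\,m^{-1/4}$, which proves (iii). □

In this example $r_k\le t\sqrt m$. Once $v_k\le v_0/2$, the interval $I=[v_k/2,v_0]$ gives $D_k/r_k\ge\sqrt m/2$. From then on, Theorem 4.2 multiplies $\alpha$ by a constant factor larger than 1 in every iteration.

**The conjecture on the corrector step.** For a given pair $(x,\alpha)$ write
$$
q=\alpha P_{AX}Xc,\qquad w=e-P_{AX}e,\qquad\bar h=\bar h(x,\alpha)=e-w-q.
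$$
Algorithm 5.1 of [6] starts from $\delta(x,\alpha)\le\beta<1/2$. It chooses $\gamma\in(0,1)$ such that
$$
\bar x=e-q+\gamma(e-w),\qquad\bar s=q+\gamma w,\qquad\|\bar x\bar s/\gamma-e\|=\beta.
$$
It sets $x^+=X\bar x$ and $\alpha^+=\alpha/\gamma$, and then corrects to $x^{++}=x^++h(x^+,\alpha^+)$. The conjecture at the end of [6] is that $\delta(x^k,s^k,\alpha^k)\to0$ for the corrected iterates, which would give $\gamma^k\to0$.

**Theorem 5.2** *Consider the problem $\min\{x_1;\ x_1+x_2=1,\ x\ge0\}$ and any $\beta\in(0,1/2)$. From every admissible starting pair, the algorithm of [6] with corrector steps generates an infinite sequence with*
$$
\delta(x^k,\alpha^k)\to\beta^2,\qquad\gamma^k\to\beta(1-\beta).
$$
*Hence the conjecture is false for every choice of dual slacks, and $1/\alpha^k$ converges only linearly.*

*Proof.* Write $x=(t,1-t)$. Then $\mathcal N(AX)$ is spanned by $(1-t,-t)$, and $w=x/\|x\|^2$. With $a=\bar h+(1-\gamma)w$ we have $\bar x=\gamma e+a$ and $\bar s=e-a$. The residual is
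$$
\xi=\bar x\bar s/\gamma-e=a\,((1-\gamma)e-a)/\gamma. \tag{14}
$$

At $\gamma=1$ we have $\|\xi\|\le\beta^2$. As $\gamma\to0$ we have $\gamma\xi\to q(e-q)$, which is nonzero because $q_2<0$. So a suitable $\gamma$ exists. The vectors $\bar x,\bar s$ have positive sum and product, and are therefore positive. Since $\bar h$ and $w$ are bounded, continuity of (14) shows that $\gamma^k$ is bounded away from 1.

Thus $\alpha^k\to\infty$. By (13), $t\to0$ at both predicted and corrected points. At these points $P_{AX}\to\mathrm{diag}(1,0)$.

By (12) and (13),
$$
\bar h^+:=\bar h(x^+,\alpha^+)=-P_{AX^+}\xi,\qquad\bar h(x^{++},\alpha^+)=P_{AX^{++}}(\bar h^+)^2=(\xi_1^2,0)+o(1). \tag{15}
$$
In late iterations $|\bar h_1^+|\ge|\bar h_2^+|$ and $x_1^{++}\le1/2$. So the first component of $\bar h(x^{++},\alpha^+)$ is nonnegative.

Consequently, in late iterations $\bar h_1\ge0$ and $t\le1/2$. This gives $a_1>0$ and $|a_2|\le a_1(1-t)/t$. The vector $(1-\gamma)e-a=e-\bar x$ belongs to $\mathcal N(AX)$, so (14) yields
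$$
|\xi_2|=\frac t{1-t}\,\frac{|a_2|}{a_1}\,|\xi_1|\le|\xi_1|. \tag{16}
$$

Hence $\xi_1^2\ge\beta^2/2$. By (15), eventually $a_1\ge\bar h_1\ge\beta^2/3$. Now the equality in (16) gives $\xi_2\to0$, so that $\xi_1^2\to\beta^2$. By (15) again, $\bar h\to(\beta^2,0)$, and so $a_1\to\beta^2$.

By (14), every limit point $\gamma$ of $(\gamma^k)$ satisfies $\beta\,|1-\gamma-\beta^2|=\gamma$. The only nonnegative solution is $\beta(1-\beta)$. □

**A quadratically convergent predictor.** The trouble is that the term $\bar h$ in $a$ is divided by $\gamma$ in (14). Dropping this term gives a step along $-XP_{AX}e$, the direction used in [12]. The argument below follows the pattern of the primal-dual analysis of Ye, Güler, Tapia and Zhang [18].

Assume that $\alpha>0$ and $\delta(x,\alpha)\le\eta$. Put $\kappa=\|qw\|$, and define $\gamma\in[0,1)$ and $x^+$ by
$$
(1-\gamma)^2\kappa=\gamma/10,\qquad x^+=X(\gamma e+(1-\gamma)w). \tag{17}
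$$

**Lemma 5.3** *If $\kappa=0$, then $x^+$ is optimal. Otherwise $x^+$ is interior, and*
$$
\delta(x^+,\alpha/\gamma)\le0.21,\qquad\gamma\le10\kappa,\qquad\frac1\gamma\ge1+\frac{0.3}{1+\delta(x)}.
$$

*Proof.* Consider any $\gamma\in(0,1]$ with $(1-\gamma)^2\kappa\le\gamma/10$. These values form an interval that contains 1. Set
$$
a=(1-\gamma)w,\qquad\bar x=\gamma e+a,\qquad\bar s=q+\gamma w=e-\bar h-a.
$$
Then $AX\bar x=b$ and $X^{-1}\bar s/\alpha\in c+\mathcal R(A^T)$. Direct expansion gives
$$
(1-\gamma)^2qw=a\big((1-\gamma)(e-\bar h)-a\big),\qquad\frac{\bar x\bar s}\gamma-e=\frac{(1-\gamma)^2}\gamma\,qw-\bar h(e+a).
$$
The first identity implies $|a_i|(|a_i|-1.05)\le0.1$, so $|a_i|\le1.2$. The second then gives
$$
\|\bar x\bar s/\gamma-e\|\le0.1+2.2\,\eta=0.21.
$$

The vectors $\bar x,\bar s$ are positive at $\gamma=1$, and no component of their product vanishes. Hence they are positive on the whole interval. The proximity bound follows from (12). If $\kappa=0$, let $\gamma\to0$ and use (13).

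The inequality $\gamma\le10\kappa$ is clear from (17). Finally,
$$
\kappa\le\|q\|\,\|w\|_\infty\le(\delta(x)+\eta)(1+\delta(x)),\qquad\frac{1-\gamma}\gamma\ge\frac{1-\gamma}{\sqrt\gamma}=\frac1{\sqrt{10\kappa}},
$$
which gives the last bound. □

**Lemma 5.4** *There is a constant $C$, depending only on the problem, such that $\kappa\le C/\alpha$ whenever $\alpha>0$ and $\delta(x,\alpha)\le\eta$.*

*Proof.* Let $(x^*,s^*)$ be a strictly complementary optimal pair, with supports $B$ and $N$. Let $s$ be the slack in (13). Since $(x-x^*)^T(s-s^*)=0$,
$$
x^Ts^*+s^Tx^*=x^Ts\le2n/\alpha.
$$
Also $\alpha x_is_i\ge0.95$. Hence $\alpha x_is_i^*\le2n$ for $i\in N$, and $x_j^*/x_j\le3n$ for $j\in B$.

Write $P=P_{AX}$. For $i\ne j$,
$$
-P_{ij}=\frac{x_i}{x_j}\big[A^T(AX^2A^T)^{-1}AX^2\big]_{ij}.
$$
The matrix in brackets is bounded over all positive diagonal $X$, by the theorem of Stewart [15] and Todd [16]. So $P_{ij}=P_{ji}=O(1/\alpha)$ for $i\in N$ and $j\in B$.

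Now $w=(I-P)(x^*/x)$ and $q=P(\alpha xs^*)$. The vectors $x^*/x$ and $\alpha xs^*$ are bounded, and are supported on $B$ and $N$ respectively. Therefore $w_N$ and $q_B$ are $O(1/\alpha)$. As $w$ and $q$ are bounded, the lemma follows. □

**Theorem 5.5** *Each of the following algorithms either stops at an optimal solution, because $\kappa=0$, or has the stated properties.*

*i) Starting from $\alpha^0>0$ and $\delta(x^0,\alpha^0)\le\eta$, use the predictor (17) and set $\alpha^{k+1}=\alpha^k/\gamma$ and $x^{k+1}=x^++h(x^+,\alpha^{k+1})$. Then $\delta(x^k,\alpha^k)\le\eta$ for all $k$, and*
$$
\alpha^{k+1}\ge\alpha^k\Big(1+\frac{0.3}{1+\delta(x^k)}\Big),\qquad\frac1{\alpha^{k+1}}\le\frac{10\,C}{(\alpha^k)^2}.
$$

*ii) In Algorithm 4.1, let $\alpha$ minimize $\delta(x^k,\cdot)$. If $\alpha>0$, take as safe point the cheaper of the short step and the point (17). Otherwise take the short step. Then Theorems 4.2 and 4.3 hold, and $g_{k+1}=O(g_k^2)$.*

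*Proof.* Item (i) follows from Lemmas 5.3 and 5.4 and from (13), since $0.21^2<\eta$.

In (ii) the choice is a valid safe point by Lemmas 3.2 and 5.3. So Theorems 4.2 and 4.3 apply, and $g_k\to0$ by (7).

Let $x=x^k$ with $g_k<g_0/2$, and put $d=\|x-\theta\|_x$. Then
$$
r(x)\,d\ge c^T(\theta-x)>g_k\ge r(x),
$$
so $d>1$. The gradient $\nabla p(\theta)$ is orthogonal to $\mathcal N(A)$. Hence Lemma 2.2(ii) gives $\nabla p(x)^T(x-\theta)\ge d/2$.

On the other hand, $(\alpha c+\nabla p(x))^T(x-\theta)\le\eta d$. Subtracting, $\alpha\,c^T(\theta-x)\ge0.45\,d$. Therefore $\alpha\ge0.45/r(x)\ge0.45/g_k$, and the point (17) is considered. By (13) and Lemmas 5.3 and 5.4,
$$
g_{k+1}\le g(x^+)\le\frac{2n\gamma}\alpha\le\frac{20\,nC}{\alpha^2}\le100\,nC\,g_k^2.\qquad\square
$$
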